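# Test-Time Collective Classification with Five-Bit Messages over Strongly Connected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Independently trained classifiers can pool their evidence at test time by repeatedly averaging their scores over a network. For bounded scores with a positive margin and conditionally independent observations, Hu, Kayaalp and Sayed bounded the error of the consensus reached after infinitely many rounds of real-valued messages. We prove a slightly smaller bound after finitely many rounds of five-bit messages. It holds for all agents and all later rounds at once, on every fixed strongly connected directed network with synchronous, reliable links. The agents add error feedback to the averaging rule, keep at least half of the weight on themselves, and compute locally with real numbers. They need no global information about the network. The number of rounds is a mixing time of the unquantized rule plus a term that depends only on the normalized margin. We also determine how accurately messages of $b\ge5$ bits can reproduce round $t$ of this rule: the optimal worst-case error exponent has order $b+(b^2t)^{1/3}$.

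## 1 Introduction

Models that were trained separately often have to decide on a common label. Hu, Kayaalp and Sayed [1] proposed that they do so by running DeGroot averaging [3] on their scores. Suppose that the uncentered scores are bounded by $\beta$, that the observations are independent given the label, and that training has produced a network margin $\delta$, an event denoted by $\mathcal C_\delta$. Theorem 1 of [1] then states that

$$
\mathbb P(\text{the consensus misclassifies}\mid\mathcal C_\delta)\le \exp\Big\{-\frac{\delta^2}{2\beta^2\sum_k\pi_k^2}\Big\},\tag{1}
$$

where $\pi$ is the Perron vector of the combination matrix.

This guarantee uses unlimited rounds and unlimited precision. The two resources are linked, because every further round adds rounding error. Bounding these errors one at a time calls for about $\log_2(t/\varepsilon)$ bits per message to keep relative accuracy $\varepsilon$ over $t$ rounds. That precision grows as the network becomes slower or the margin smaller. We show that a fixed precision suffices, and that its cost in rounds does not depend on the network.

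### 1.1 Main contributions

We leave the training phase and the statistical model of [1] unchanged and modify how the agents communicate. Our results answer three questions.

- *What does finite precision cost?* When self-weights are at least $1/2$, five-bit messages bring all agents within $O(\beta\varepsilon)$ of the exact consensus in $t_{\rm mix}(\varepsilon)+O(\log^2(1/\varepsilon))$ rounds, with absolute constants (Lemma 1). The self-weight condition can always be enforced without changing $\pi$.
- *Does the guarantee (1) survive?* It does, under the statistical assumptions of [1] and with $\varepsilon$ of order $(\delta/\beta)^3$ (Theorem 1). The exponent is slightly larger, and the bound covers the event that any agent errs at any later round.
- *What is the best possible accuracy before consensus?* For self-weights at least $1/2$, the same protocol tracks the unquantized recursion without delay, with an error exponent of order $b+(b^2t)^{1/3}$ (Theorem 2). On a directed cycle no protocol has an exponent of larger order, even if it is randomized and knows the network.

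### 1.2 Related literature

The framework of [1] builds on social machine learning [4]. Theorem 2 of [1] treats finitely many real-valued rounds, one agent and one round at a time. The closest work to ours is the extended version [2]. It allows dependent observations and derives agent-dependent bounds in which the number of rounds and the message precision enter the guarantee. For the ideal consensus, the normal domination inequality of Pinelis [5] sharpens (1) in the far tail. Our comparison with the ideal consensus is deterministic, so such tail bounds carry over to five-bit messages with a small reduction of the margin.

Quantized averaging has been studied through integer-valued gossip [6], dithering [7], and averaging of the iterates over time [8]. We use the average-preserving update of Frasca et al. [9]. The worst-case error bounds for that update, and for the related rounding processes in [10], depend on the network. Dynamic quantizers that shrink their range give exact convergence [11], even with one bit [12], although the rate guaranteed in [12] deteriorates polynomially with the number of agents. Compressed gossip [13] has a guaranteed rate that is quadratic in the spectral gap. Modulo quantization [14] uses a precision or a slowdown that depends on the mixing time. In Lemma 1, neither the precision nor the additional delay depends on the network.

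Our main tool is high-order sigma-delta modulation [15], and the filter in Lemma B is due to Güntürk [16]. In the classical setting, the signal to be quantized is given in advance. In a network, each rounding error returns to the quantizers of other agents and may overload them. The new step is to bound this feedback by an absolute constant on all directed networks (Lemma C).

**Notation:** Vectors carry the maximum norm and matrices the induced norm. Sequences vanish at negative times. A power series $F(z)=\sum_jF_jz^j$, with scalar or matrix coefficients, acts on a sequence by $(Fx)_t=\sum_jF_jx_{t-j}$. We put $\|F\|=\sum_j\|F_j\|$. This norm is submultiplicative, and $\|(Fx)_t\|\le\|F\|\max_{s\le t}\|x_s\|$.

## 2 Problem formulation

There are $K$ agents and an unknown label $\gamma^*\in\{+1,-1\}$. The formal assumptions are listed in Appendix A.2.

During training, agent $k$ learns a function $f_k$ with $|f_k|\le\beta$. It subtracts the empirical training mean of $f_k$ to obtain its score $c_k$. Thus $c_k$ takes values in an interval of length $2\beta$ inside $[-2\beta,2\beta]$.

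At test time, agent $k$ observes $h_k^*$ and sets $\lambda_{k,0}=c_k(h_k^*)$. It gives weight $a_{\ell k}$ to agent $\ell$. The matrix $A=[a_{\ell k}]$ is left-stochastic with Perron vector $\pi$, and DeGroot averaging converges to

$$
\lambda_{\rm ave}=\sum_k\pi_k\lambda_{k,0}.
$$

As in [1], $\mathcal C_\delta$ is the training event on which the conditional mean of $\gamma^*\lambda_{\rm ave}$ exceeds $\delta$ under each label. It is empty unless $\delta<\beta$.

Let $P=A^{\mathsf T}$ if the policy has all self-weights at least $1/2$, and let $P=(I+A^{\mathsf T})/2$ otherwise. The second choice is valid for every $A$. In both cases $P$ is row-stochastic, $P_{kk}\ge1/2$, and $\pi^{\mathsf T}P=\pi^{\mathsf T}$. The *unquantized recursion* is $\lambda_t=P^t\lambda_0$, and its entries converge to $\lambda_{\rm ave}$. Its speed is measured by

$$
d(t)=\max_k\frac12\sum_\ell\big|[P^t]_{k\ell}-\pi_\ell\big|,\qquad t_{\rm mix}(\varepsilon)=\min\{t:d(t)\le\varepsilon\}.
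$$

The function $d$ is non-increasing.

Enforcing the self-weights costs little. The matrix $((I+A^{\mathsf T})/2)^t$ is the mean of $(A^{\mathsf T})^S$ for $S\sim{\rm Bin}(t,1/2)$, and $\mathbb P(S\le t/4)\le e^{-t/8}$. Hence, if $t_A$ is the mixing time of $A^{\mathsf T}$,

$$
t_{\rm mix}(\varepsilon)\le\max\{4t_A(\varepsilon/2),\ \lceil8\ln(2/\varepsilon)\rceil\}.\tag{2}
$$

**The protocol.** Fix a message length $b\ge5$ and an integer $r\ge1$. Put $m=\lfloor(b-3)/2\rfloor$ and $n=mr$. Divide $[-32\beta,32\beta]$ into $2^b$ equal cells, and let $Q$ round to the nearest cell midpoint. Let

$$
F(z)=(1-z)^2G(z)^m,
$$

where $G$ is an explicit polynomial that depends only on $r$ and has $G(0)=1$ (Appendix A.1). Starting from $x_{k,0}=\lambda_{k,0}$, agent $k$ computes

$$
\begin{aligned}
v_{k,t}&=x_{k,t}+\sum_{j\ge1}F_je_{k,t-j},\qquad q_{k,t}=Q(v_{k,t}),\qquad e_{k,t}=q_{k,t}-v_{k,t},\\
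x_{k,t+1}&=x_{k,t}+\sum_\ell P_{k\ell}\,(q_{\ell,t}-q_{k,t}).
\end{aligned}\tag{3}
$$

Only the $b$-bit symbol $q_{k,t}$ is broadcast. Without rounding, (3) is exactly the unquantized recursion. To make a decision, the agent smooths its own past states with powers of the moving average

$$
U_M(z)=\frac{1+z+\dots+z^{M-1}}{M}.
$$

## 3 Main results

We first compare (3) with the ideal consensus on every input and then derive the classification bound. Proofs are in Appendix A.3.

### 3.1 Price of finite precision

**Lemma 1 (Price of finite precision).** *Under Assumption 2, the following hold for every $\lambda_0\in[-2\beta,2\beta]^K$ and every agent $k$.*

- *For all integers $M\ge1$ and $t\ge nM$, protocol (3) satisfies*
$$
\big|(U_M^nx)_{k,t}-\lambda_{\rm ave}\big|\le4\beta\,d(t-nM)+7.2\,\beta\Big(\frac{10r}{M}\Big)^n.\tag{4}
$$
- *If the agents know an integer $\tau\ge t_{\rm mix}(1/8)$, a restarted five-bit version of (3) gives agent $k$, after $t$ rounds, an estimate of $\lambda_{\rm ave}$ with error at most*
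$$
4\beta\,2^{-\lfloor t/(\tau+715)\rfloor}.\tag{5}
$$

The first term of (4) is the usual bound for the unquantized recursion, delayed by $nM$ rounds. The second term involves no property of the network. For any fixed $r$, the choice $M=\lfloor t/(2n)\rfloor$ sends both terms to zero, so the exact consensus is recovered in the limit. If the links carry one bit per round, the five-bit statements hold with five times as many rounds.

### 3.2 Collective classification with five-bit messages

**Theorem 1 (Classification error).** *Suppose that Assumptions 1–3 hold. Let $0<\delta<\beta$ and $0<\varepsilon<\delta/(12\beta)$. Run (3) with $b=5$ and $r=\lceil\log_2(1/\varepsilon)\rceil$, and let agent $k$ predict the sign of $\widehat\lambda_{k,t}=(U_{20r}^rx)_{k,t}$. Define*

$$
T=t_{\rm mix}(\varepsilon)+20r^2,\qquad \mathcal M_T=\{\gamma^*\widehat\lambda_{k,t}\le0\text{ for some }k\text{ and some }t\ge T\}.
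$$

*Then, with $u=\delta/\beta-12\varepsilon$,*

$$
\mathbb P(\mathcal M_T\mid\mathcal C_\delta)\le\mathbb P(\gamma^*\lambda_{\rm ave}\le12\beta\varepsilon\mid\mathcal C_\delta)\le\exp\Big\{-\frac{u^2/2+u^4/36}{\sum_k\pi_k^2}\Big\}.\tag{6}
$$

*In particular, for $\varepsilon=\delta^3/(500\beta^3)$,*

$$
\mathbb P(\mathcal M_T\mid\mathcal C_\delta)\le\exp\Big\{-\frac{\delta^2}{2\beta^2\sum_k\pi_k^2}\Big(1+\frac{\delta^2}{500\beta^2}\Big)\Big\}.\tag{7}
$$

*The same bounds hold for the restarted protocol of Lemma 1 with $T=r(\tau+715)$.*

The bound (7) is smaller than (1), although it uses finitely many five-bit messages and covers all agents and all later rounds. The quartic term in (6) comes from a classical refinement of Pinsker's inequality, and its role is to absorb the remaining communication error. Apart from its own weights, an agent running (3) needs only $\beta$ and $\varepsilon$. It stores $O(r^2)$ numbers.

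The first inequality in (6) does not use conditional independence. Any lower-tail bound for $\gamma^*\lambda_{\rm ave}$, including one for dependent observations, therefore applies to the five-bit protocol. Under Assumption 3, for instance, [5, Corollary 2.2] allows the right side of (6) to be replaced by $5.7\,\mathbb P(Z\ge u/\|\pi\|_2)$, with $Z$ standard normal. Unconditional bounds follow by adding the probability that $\mathcal C_\delta$ fails, which is estimated in [1, 4].

### 3.3 Finite number of communication rounds

Before the network has mixed, the natural target for agent $k$ is its own unquantized statistic $\lambda_{k,t}$.

**Theorem 2 (Optimal finite-time accuracy).**

*(a) Suppose that Assumption 2 holds, and run (3) with $b\ge5$ and $r\ge1$. There is a polynomial $W$, depending only on $b$ and $r$, such that for every $\lambda_0\in[-2\beta,2\beta]^K$,*

$$
\|(Wx)_t-\lambda_t\|\le10\beta\,2^{-mr}\qquad\text{for all }t\ge2^{22}mr^3.\tag{8}
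$$

*For each $b\ge5$ and $t\ge1$, one can choose $r$ and the output filter, independently of the network, so that the error at round $t$ is at most*

$$
29\beta\,2^{-c\,(b+(b^2t)^{1/3})},\tag{9}
$$

*where $c>0$ is an absolute constant.*

*(b) Let $b,t\ge1$ and $K\ge2t$, and consider the directed cycle with $P_{kk}=P_{k,k-1}=1/2$. Take any protocol that sends one of $2^b$ symbols over each link in each round. It may depend on the network and use shared randomness. Suppose that for every $\lambda_0\in[0,\beta]^K$, with probability at least $1/2$, all agents estimate their $\lambda_{k,t}$ within $\eta$ after $t$ rounds. Then*

$$
\eta\ge\beta\,2^{-35b-10(b^2t)^{1/3}}.\tag{10}
$$

The exponents in (9) and (10) agree up to a constant factor. In particular, at a fixed message length, the number of correct binary digits that can be guaranteed grows like $t^{1/3}$.

Part (a) also gives a finite-precision form of [1, Theorem 2]. Suppose that Assumptions 1–3 hold, $t\ge2^{22}mr^3$, and $u_t=\delta/\beta-4d(t)-10\cdot2^{-mr}>0$. Then

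$$
\mathbb P\big(\gamma^*(Wx)_{k,t}\le0\mid\mathcal C_\delta\big)\le\exp\Big\{-\frac{u_t^2/2+u_t^4/36}{\sum_\ell[P^t]_{k\ell}^2}\Big\}.\tag{11}
$$

## 4 Worked examples

Three analytical examples explain the roles of error feedback and of the mixing time.

**Plain rounding can fail at any fixed precision.** Run $x_{t+1}=PQ(x_t)$ on a cycle with weights $(1/4,1/2,1/4)$. Start from a staircase of quantization levels in which adjacent agents have equal or consecutive levels, and every agent shares its level with a neighbor. One update moves each value by at most a quarter of the level spacing, so the messages never change. On a long cycle, the staircase can be positive almost everywhere and negative on a short arc. The agents on that arc then disagree with the sign of $\lambda_{\rm ave}$ forever.

**The unquantized recursion needs a mixing time on every network.** Suppose that $d(t)>\delta/\beta$. Choose an agent $k$, a set $S$ and a number $\rho$ with

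$$
\sum_{\ell\in S}\pi_\ell+\frac\delta\beta<\rho<\sum_{\ell\in S}[P^t]_{k\ell}.
$$

Let every feature equal the label, let $f_\ell(h)=\beta(\rho-\mathbf 1_{\ell\in S})h$, and take balanced training sets, so that $c_\ell=f_\ell$. The margin exceeds $\delta$, yet $\gamma^*\lambda_{k,t}<0$ surely. Thus the margin condition gives the unquantized recursion no guarantee for all agents before round $t_{\rm mix}(\delta/\beta)$.

On the other hand, $d(jt)\le(2d(t))^j$ [19, Chapter 4]. For $\delta\le\beta/4$, this shows that the mixing time used in (7) is at most $15\,t_{\rm mix}(\delta/\beta)$.

**On some networks every protocol needs that long.** Let $K=2^D$, and let agent $k$ give weight $1/2$ to agents $2k$ and $2k+1$ modulo $K$. Then $A^D$ has constant entries, so (2) gives $T=O(D)$ for fixed $\delta/\beta$. In $D-2$ rounds, a given agent can be influenced by fewer than $K/2$ agents. Give these agents constant features and zero scores, and give the others the score $\beta\gamma^*$. The margin exceeds $\beta/2$, but the given agent cannot beat a coin flip, whatever the message size. Hence the order of $T$ cannot be improved over all networks, although faster methods exist for particular ones.

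## 5 Concluding remarks

The consensus guarantee of [1] requires neither infinitely many rounds nor a precision that grows with the network. Five-bit messages with error feedback attain it, and the same protocol tracks the finite-time statistics with an error exponent of optimal order.

We have not shown that five bits or the additive term $20r^2$ are optimal for classification, since the lower bound (10) concerns tracking. The constants are not optimized, and the one in (8) is large. The analysis also relies on fixed weights and reliable links, so time-varying and lossy networks remain open.

## A Technical appendices

### A.1 Definitions

For $0\le j<r$, define nodes and weights by

$$
n_j=10j^2+1,\qquad g_j=\prod_{0\le i<r,\ i\ne j}\frac{n_i}{n_i-n_j}.
$$

The polynomial used in the protocol is

$$
G(z)=1-\sum_{j=0}^{r-1}g_jz^{n_j}.
$$

The propagation of rounding errors through the network is described by

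$$
\Xi(z)=z(1-z)^2(P-I)\sum_{s\ge0}P^sz^s.
$$

### A.2 Assumptions

**Assumption 1 (Bounded scores).** *Each trained function satisfies $|f_k|\le\beta$, and $c_k$ equals $f_k$ minus its empirical training mean.*

**Assumption 2 (Network).** *The matrix $A$ is fixed and left-stochastic, and its graph is strongly connected with at least one self-loop. Rounds are synchronous, links are reliable, and local arithmetic is exact.*

**Assumption 3 (Test observations).** *The test example is independent of training. Given $\gamma^*$, the observations $h_1^*,\dots,h_K^*$ are independent.*

All three are part of the setting of [1, Theorem 1]. Its further conditions on the loss, the target risk and the Rademacher complexity serve to bound $\mathbb P(\mathcal C_\delta)$ and are not needed here. Our conditional bounds hold for each training outcome in $\mathcal C_\delta$.

### A.3 Proofs

#### A.3.1 Proof of Lemma 1

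We need three auxiliary results. The first says that self-weights make the unquantized trajectory smooth in time. Its proof is the standard orthogonality computation for Krawtchouk polynomials.

**Lemma A (Smoothness).** *Let $P$ be row-stochastic with $P_{kk}\ge a$ for all $k$, where $0<a\le1/2$. For all integers $j,s\ge0$,*

$$
\|(P-I)^jP^s\|\le\Big(\frac{1-a}{a}\Big)^{j/2}\binom{s+j}{j}^{-1/2}.
$$

*Proof.* Put $p=1-a$ and write $P=aI+pR$, with $R$ row-stochastic. Let $\omega_1,\dots,\omega_{s+j}$ be independent Bernoulli($p$) variables with sum $S$. We have $\mathbb ER^{\omega_i}=P$ and $\mathbb E[(\omega_i-p)R^{\omega_i}]=ap(R-I)=a(P-I)$. Hence, for every index set $J$ of size $j$,

$$
\mathbb E\Big[R^S\prod_{i\in J}(\omega_i-p)\Big]=a^j(P-I)^jP^s.
$$

The identity persists if the product is replaced by its average $Y$ over all such $J$. The products are pairwise orthogonal and have second moment $(ap)^j$, so $\mathbb EY^2=(ap)^j/\binom{s+j}{j}$. Since $\|R^S\|=1$, the norm in question is at most $a^{-j}(\mathbb EY^2)^{1/2}$. ∎

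The second result is Güntürk's construction [16]. We include a proof with our constants.

**Lemma B (Feedback filter).** *We have $\|G\|\le2.6$. Moreover, $G=(1-z)^rH$ for a polynomial $H$ with $\|H\|\le(5r)^r$.*

*Proof.* Put $R=r-1$. Since $\sum_{i\ge1}i^{-2}<1.65$,

$$
g_0=\prod_{i=1}^R\Big(1+\frac1{10i^2}\Big)\le e^{0.165}<1.18.
$$

We have $\prod_in_i=10^R(R!)^2g_0$. For $j\ge1$ we also have $\prod_{i\ne j}|n_i-n_j|=10^R(R-j)!(R+j)!/2$. Therefore

$$
|g_j|=\frac{2g_0}{n_j}\cdot\frac{(R!)^2}{(R-j)!(R+j)!}\le\frac{g_0}{5j^2},
$$

and $\|G\|\le1+1.18\cdot1.33<2.6$.

Lagrange interpolation gives $p(0)=\sum_jg_jp(n_j)$ for every polynomial $p$ of degree less than $r$. Taking $p$ to be a falling factorial shows that $G^{(i)}(1)=0$ for $0\le i<r$, so $H$ is a polynomial. Taking $p(x)=x(x-1)\cdots(x-r+1)-\prod_j(x-n_j)$ gives $G^{(r)}(1)=(-1)^r\prod_jn_j$. Thus $H(1)=\prod_jn_j/r!$.

Multiplying a nonzero real polynomial by $1-z$ adds at least one sign change to its coefficients, as in the proof of Descartes' rule. The polynomial $G$ has $r+1$ nonzero coefficients and hence at most $r$ sign changes. So $H$ has none, and its coefficients are nonnegative because $H(0)=1$. By the arithmetic–geometric mean inequality,

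$$
\|H\|=H(1)=\prod_{j=0}^{r-1}\frac{10j^2+1}{j+1}\le\prod_{j=0}^{r-1}(10j+1)\le(5r)^r.\qquad∎
$$

The third result shows that the quantizers never overload. For use in the restarted protocol, we allow a scale $B>0$ and a reference vector $y$. In (3), replace the message by $q_{k,t}=y_k+Q_B(v_{k,t}-y_k)$, where $Q_B$ is the $b$-bit quantizer on $[-32B,32B]$. Protocol (3) is the case $B=\beta$, $y=0$.

**Lemma C (Stability on every network).** *Suppose that $\|P^tx_0-y\|\le2B$ for all $t\ge0$. Then $\|\Xi\|\le7.2$, and for all $t\ge0$,*

$$
x_t=P^tx_0+(G^m\Xi e)_t,\qquad\|e_t\|\le4^{1-m}B.\tag{12}
$$

*Proof.* The coefficients of $\Xi$, starting from $z^1$, are $P-I$, then $(P-I)^2-(P-I)$, and then $(P-I)^3P^s$ for $s\ge0$. Lemma A with $a=1/2$ gives

$$
\|\Xi\|\le3+\sum_{i\ge2}\sqrt{\frac6{i^3-i}}\le3+\sqrt6\sum_{i\ge2}\Big(\frac1{\sqrt{i-1}}-\frac1{\sqrt{i+1}}\Big)=3+\sqrt6+\sqrt3<7.2.
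$$

The middle step uses $\sqrt{i-1}+\sqrt{i+1}\le2\sqrt i$.

Since $F_0=1$, the protocol gives $q=x+Fe$, and therefore

$$
x_{t+1}=Px_t+(P-I)(Fe)_t.
$$

Solving this recursion yields the identity in (12).

We bound $e_t$ by induction. Suppose that $\|e_s\|\le4^{1-m}B$ for all $s<t$. We have

$$
v_t-y=(P^tx_0-y)+(G^m\Xi e)_t+((F-1)e)_t.
$$

Neither $\Xi$ nor $F-1$ has a constant term, so only earlier errors appear on the right. Using $\|F-1\|\le\|F\|\le4\cdot2.6^m$, we obtain

$$
\|v_t-y\|\le2B+11.2\cdot2.6^m\,4^{1-m}B\le31.12\,B.
$$

Every quantizer input is therefore in range. Since $b\ge2m+3$, it follows that $\|e_t\|\le2^{5-b}B\le4^{1-m}B$. ∎

**Proof of (4).** Lemma C applies because $\|P^t\lambda_0\|\le2\beta$. By Lemma B,

$$
U_M^nG^m=\Big(\frac{1-z^M}{M}\Big)^nH^m,\qquad\text{so}\qquad\|U_M^nG^m\|\le\Big(\frac{10r}{M}\Big)^n.\tag{13}
$$

By (12), $(U_M^nx)_t$ is within $7.2\beta(10r/M)^n$ of $(U_M^n\lambda)_t$. For $t\ge nM$, the latter is a convex combination of vectors $\lambda_s$ with $s\ge t-nM$. Each of them satisfies

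$$
|\lambda_{k,s}-\lambda_{\rm ave}|\le2\beta\sum_\ell\big|[P^s]_{k\ell}-\pi_\ell\big|\le4\beta\,d(s).\tag{14}
$$

Since $d$ is non-increasing, (4) follows.

**Proof of (5).** We shrink the quantizer range between epochs, as in [11, 12]. Take $b=5$, $r=6$ and $M=120$, so that $m=1$ and $U_M^6$ has degree $714$. At the start of each epoch, reset the clock and the stored errors. We maintain the following invariant:

- $\pi^{\mathsf T}x_0=\lambda_{\rm ave}$;
- all entries of $x_0$ and $y$ are within $B$ of $\lambda_{\rm ave}$;
- $y_k$ is known to agent $k$ and to all agents that listen to it.

It holds initially with $x_0=\lambda_0$, $y=0$ and $B=4\beta$. It also implies the hypothesis of Lemma C.

Run $\tau+715$ rounds and set

$$
x'=(U_M^6x)_{\tau+714},\qquad y'=(U_M^6q)_{\tau+714}.
$$

The update preserves $\pi^{\mathsf T}x_t$, so $\pi^{\mathsf T}x'=\lambda_{\rm ave}$. Every listener of agent $k$ can compute $y'_k$ from its messages.

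For $s\ge\tau$, the entries of $P^sx_0$ are within $2Bd(s)\le B/4$ of $\lambda_{\rm ave}$. Use (12), (13) and $q=x+(1-z)^2Ge$. They show that every entry of $x'$ and $y'$ is within

$$
B/4+(7.2+4)\,2^{-6}B<B/2
$$

of $\lambda_{\rm ave}$. The invariant therefore holds for $(x',y',B/2)$. Each agent reports its state at the start of the current epoch, and (5) follows. ∎

**Remark (smaller self-weights).** Suppose that all $a_{kk}\ge a$ for a known $a\in(0,1/2)$. One may then keep $P=A^{\mathsf T}$. Lemma A gives $\|\Xi\|\le7.2a^{-3/2}$. Adding $\lceil\frac32\log_2(1/a)\rceil$ bits, with $m$ unchanged, divides the rounding error by at least $a^{-3/2}$. The bounds on $\Xi e$ and $Fe$ used above remain valid, and so do Lemma 1 and Theorem 1 with these longer messages.

#### A.3.2 Proof of Theorem 1

We use Kullback's refinement of Pinsker's inequality (see [17]). If two probability measures are at $L^1$ distance $\theta\in[0,2]$, their Kullback–Leibler divergence is at least $\theta^2/2+\theta^4/36$. We combine it with the conditioning argument of [18].

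**Lemma D (Tail bound).** *Let $w$ be a probability vector. Let $Y_1,\dots,Y_K$ be independent, each with values in an interval of length $2\beta$. For $u>0$,*

$$
\mathbb P\Big(\sum_kw_k(Y_k-\mathbb EY_k)\le-\beta u\Big)\le\exp\Big\{-\frac{u^2/2+u^4/36}{\sum_kw_k^2}\Big\}.
$$

*Proof.* Suppose that the event has probability $p>0$. Let $\mu=\bigotimes_k\mu_k$ be the law of $(Y_k)$, and let $\nu$ be this law conditioned on the event. Write $\theta_k$ for the $L^1$ distance between the marginals $\nu_k$ and $\mu_k$. Since $\mu$ is a product measure,

$$
\ln\frac1p={\rm KL}(\nu\|\mu)\ge\sum_k{\rm KL}(\nu_k\|\mu_k)\ge\sum_k\Big(\frac{\theta_k^2}2+\frac{\theta_k^4}{36}\Big).
$$

The means of $Y_k$ under $\nu$ and $\mu$ differ by at most $\beta\theta_k$, so $\sum_kw_k\theta_k\ge u$. Jensen's inequality then gives $\sum_kw_k\theta_k^2\ge u^2$. Applying Cauchy–Schwarz to these two inequalities yields

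$$
\sum_k\theta_k^2\ge\frac{u^2}{\sum_kw_k^2},\qquad\sum_k\theta_k^4\ge\frac{u^4}{\sum_kw_k^2}.\qquad∎
$$

For $b=5$ we have $n=r$. Taking $M=20r$ in (4) gives

$$
|\widehat\lambda_{k,t}-\lambda_{\rm ave}|\le4\beta\varepsilon+7.2\beta\,2^{-r}\le12\beta\varepsilon
$$

for every input, every $k$ and every $t\ge T$. For the restarted protocol, the same bound follows from (5). Hence $\mathcal M_T\subseteq\{\gamma^*\lambda_{\rm ave}\le12\beta\varepsilon\}$, which is the first inequality in (6).

Now fix a training outcome in $\mathcal C_\delta$ and a value of $\gamma^*$. The variables $Y_k=\gamma^*c_k(h_k^*)$ satisfy the hypotheses of Lemma D, and $\sum_k\pi_k\mathbb EY_k>\delta$. Apply the lemma with $w=\pi$, and average over the training outcome and the label. This proves the second inequality in (6).

Finally, put $s=\delta/\beta<1$ and $\varepsilon=s^3/500$. Then $u=s(1-0.024s^2)\ge0.976s$, and

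$$
\frac{u^2}2+\frac{u^4}{36}\ge\frac{s^2}2-0.024s^4+\frac{0.976^4}{36}s^4\ge\frac{s^2}2+\frac{s^4}{1000}.
$$

This is (7). ∎

#### A.3.3 Proof of Theorem 2

**Part (a).** The output filter must suppress the rounding errors without delaying the signal. We use the binomial construction of maximally flat filters [20]. Let $M=160r$ and $U=U_M$, and define

$$
W=\sum_{i=n}^{2n}\binom{2n}{i}U^i(1-U)^{2n-i}.
$$

By the binomial theorem, $1-W$ is the same sum over $0\le i<n$. Since $\|U\|=1$ and $\|1-U\|\le2$, there are polynomials $R_1,R_2$ with

$$
W=U^nR_1,\qquad1-W=(1-U)^nR_2,\qquad\|R_1\|,\|R_2\|\le8^n.
$$

By (12),

$$
Wx-\lambda=WG^m\Xi e-(1-W)\lambda.\tag{15}
$$

By (13), the first term has norm at most $7.2\beta\cdot8^n16^{-n}=7.2\beta\,2^{-n}$ at every time.

For the second term, write $1-U=(1-z)V$. The polynomial $V$ has nonnegative coefficients with sum $(M-1)/2$. Thus $1-W=V^nR_2\,(1-z)^n$, where $V^nR_2$ has norm at most $(4M)^n$ and degree at most $2nM$.

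The condition $t\ge2^{22}mr^3$ implies $t\ge128nM^2$. Every $s\ge t-2nM$ therefore satisfies $s\ge t/2\ge n$. For such $s$, Lemma A and the inequality $\binom sn\ge(s/n)^n$ give

$$
\|((1-z)^n\lambda)_s\|=\|(P-I)^nP^{s-n}\lambda_0\|\le2\beta\Big(\frac{2n}t\Big)^{n/2}\le2\beta\,(8M)^{-n}.
$$

So the second term of (15) has norm at most $2\beta\,2^{-n}$ at time $t$. This proves (8).

To obtain (9), put $\rho=(t/(2^{22}m))^{1/3}$. If $\rho\ge1$, use (8) with $r=\lfloor\rho\rfloor\ge(1+\rho)/3$. If $\rho<1$, take $r=1$ and output $x_t$ itself. By (12), its error is at most

$$
7.2\cdot2.6^m\,4^{1-m}\beta\le29\beta\,2^{-m/2}.
$$

In both cases the error is at most $29\beta\,2^{-m(1+\rho)/4}$. Since $m\ge b/6$, this gives (9).

For (11), note that on $\mathcal C_\delta$ the conditional mean of $\gamma^*\lambda_{k,t}$ exceeds $\delta-4\beta d(t)$, by (14). Combine (8) with Lemma D, taking $w$ to be row $k$ of $P^t$.

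**Part (b).** Index the agents modulo $K$, and give agents $1,\dots,t$ the input zero. Once the randomness is fixed, their outputs are determined by the $t$ symbols sent from agent $0$ to agent $1$. These symbols have at most $2^{bt}$ possible values.

Consider any family of more than $2^{bt+1}$ such inputs in $[0,\beta]^K$. By averaging, some value of the randomness makes the protocol succeed on at least half of the family. Two of the successful inputs produce the same symbols. Hence:

$(*)$ *Two distinct inputs in the family have values of $\lambda_{k,t}$ that differ by at most $2\eta$ for all $1\le k\le t$.*

Put $\Lambda=(b^2t)^{1/3}$. Suppose first that $t<32$. Let the input of agent $0$ range over $\{0,\beta/N,\dots,\beta\}$ with $N=2^{bt+1}$, and set all other inputs to zero. Since $\lambda_{t,t}=2^{-t}\lambda_{0,0}$, statement $(*)$ gives $\eta\ge\beta\,2^{-bt-t-2}$. Here $bt+2\le33b$ and $t\le10t^{1/3}\le10\Lambda$, so (10) holds.

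Now suppose that $t\ge32$. Set

$$
D=\max\{8,\lceil(t/b)^{1/3}\rceil\}\le t,\qquad J=\lfloor t/(4D)\rfloor+1.
$$

Give agent $-iD$ the input $\alpha_i$ for $0\le i<J$, and give all other agents zero. Let $p(j)=2^{-t}\binom tj$ for $0\le j\le t$, and $p(j)=0$ otherwise. Define

$$
y(k)=\sum_{i<J}\alpha_i\,p(k+iD),\qquad k\in\mathbb Z.
$$

Because $K\ge2t$, we have $\lambda_{k,t}=y(k)$ for $1\le k\le t$.

We bound $y$ from below for an arbitrary real vector $\alpha$. In this paragraph, $\pi$ denotes the circle constant. The Fourier transform of the input sequence has period $2\pi/D$, so a fraction $1/D$ of its energy lies in $|\omega|\le\pi/D$. The transform of $p$ has modulus $|\cos(\omega/2)|^t$. Parseval's identity and the inequality $\cos x\ge e^{-x^2}$ on $[0,1]$ give

$$
\|y\|_2\ge D^{-1/2}\cos^t\!\Big(\frac\pi{2D}\Big)\|\alpha\|_2\ge t^{-1/2}e^{-2.5t/D^2}\|\alpha\|_2.
$$

The sequence $y$ vanishes for $k>t$. For $k\le0$, it involves only values $p(j)$ with $j\le t/4$, whose sum is at most $e^{-t/8}$. By Young's inequality, this part of $y$ has $\ell^2$ norm at most $e^{-t/8}\|\alpha\|_2$. Since $D\ge8$ and $t\ge32$,

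$$
e^{-t/8}\le e^{-t/12}e^{-2.5t/D^2}\le\tfrac12t^{-1/2}e^{-2.5t/D^2}.
$$

Removing this part leaves $t$ entries, and therefore

$$
\max_{1\le k\le t}|y(k)|\ge\frac{e^{-2.5t/D^2}}{2t}\,\|\alpha\|_2.\tag{16}
$$

Let each $\alpha_i$ range over $\{0,\beta/N,\dots,\beta\}$ with $N=2^{4bD+1}$. Since $J>t/(4D)$, this family has more than $2^{bt+1}$ members. Apply (16) to the difference of the two members given by $(*)$. That difference has Euclidean norm at least $\beta/N$, so

$$
\eta\ge\beta\,2^{-4bD-3}\,t^{-1}e^{-2.5t/D^2}.
$$

Our choice of $D$ gives $4bD\le32b+4\Lambda$ and $t/D^2\le\Lambda$. Also $e^{2.5\Lambda}\le2^{4\Lambda}$ and $t\le\Lambda^3\le2^{2\Lambda}$. Hence

$$
\eta\ge\beta\,2^{-32b-3-10\Lambda}\ge\beta\,2^{-35b-10\Lambda},
$$

which is (10). ∎
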